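# Two Lenders Compete, Three Can Collude: Dynamic Lending Games with Abundant Supply, Fine Fees and Full Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lenders with reusable supply quote fees to randomly arriving borrowers, and the cheapest quote wins. We ask how high fees can be when each lender sees every rival's available supply but remembers nothing about past play. For two lenders, we bound the fee in every stationary equilibrium, pure or mixed, by a scarcity term plus a term proportional to the spacing of the permitted fees. Payoffs therefore vanish as supply becomes abundant and fees become fine. For three or more lenders, the conclusion reverses. If borrowers arrive often enough, then for all sufficiently large supplies and sufficiently fine fee sets, some exact stationary equilibrium collects almost the whole monopoly payoff. If lenders are also patient, equilibria approximate every division of that payoff in which each pair of lenders receives less than half. With frequent arrivals, abundant supply and fine fees, spinning off a bounded number of units from one of two lenders thus raises the highest equilibrium payoff from almost zero to almost the monopoly level, with total lending unchanged.

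## 1 Introduction

Suppose that several lenders offer the same asset, that each owns far more of it than borrowers are likely to need, and that every borrower takes the cheapest offer. Suppose also that pricing rules have no memory: they react only to the number of units each lender currently has on loan. Scarcity cannot support high fees in such a market, and nobody can retaliate against a past quote. One would expect fees to fall to cost, and further competitors to make this more certain.

Atanasov, Mallmann-Trenn and Ventre [1] introduced a dynamic lending game in which this expectation can be tested. For two or three permitted fees, they show that the assignment of supply information changes payoffs without changing lending. They also exhibit a four-unit market in which splitting a lender raises total payoff. They leave open what happens when undercuts can be arbitrarily small, and when more lenders observe each rival's supply separately.

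We determine the highest equilibrium payoff under such disclosure, in the limit of abundant supply and fine fees, when borrowers arrive frequently. It is zero with two lenders and the full monopoly payoff with any larger number.

**Our contribution.** The results concern stationary equilibria in which every lender observes every rival's available supply. Mixed quotes are allowed.

*Notation.* Borrowers arrive at rate $\lambda$, loans end at rate $\mu$, and the discount rate is $\delta$. The highest fee is $1$. The *tick* $\Delta$ is the largest gap in the fee set, counting the gap above zero. Payoffs are normalised so that serving every borrower at fee $1$ is worth $1$. A statement holds *for abundant supply and fine fees* if it holds whenever all supplies are at least some $c_0$ and $\Delta$ is at most some $\Delta_0>0$. These thresholds may depend on all other parameters, including $\lambda$.

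1. For two lenders and all parameter values, we bound the fee in every state of every equilibrium. Total payoff is arbitrarily close to $0$ for abundant supply and fine fees (Theorem 1).
2. For every $n\ge3$ and all large $\lambda$, some equilibrium has total payoff arbitrarily close to $1$, for abundant supply and fine fees. The rates $\mu,\delta>0$ are arbitrary (Theorem 2).
3. If $\delta/\mu$ is also small, equilibria approximate every vector of market shares whose two largest entries sum to less than $1/2$. This includes the equal division for $n\ge5$ (Theorem 3).
4. In the setting of item 2, the third lender needs only a number of units that is independent of $\lambda$. A small divestiture therefore moves the best equilibrium from one extreme to the other (Corollary 1).

Items 2–4 assert that high-fee equilibria exist, not that every equilibrium has high fees. As in [1], no dominance refinement is imposed, and a losing lender may quote a fee at which it would not wish to win. Our equilibria are pure except possibly in states with extremely many outstanding loans.

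**Related literature.** Dudey [2] and Martínez-de-Albéniz and Talluri [3] analyse sequential price competition with supply that does not return. We use their description of a sale through the sellers' reservation values. Saini [4] computes Markov perfect equilibria of repeated procurement with capacity constraints. Further numerical work on competition with reusable supply is reviewed in [1].

Our bound for two lenders adapts the comparison behind the declining-price theorem of Gale and Stegeman [5] for finite sequential auctions with two buyers. Here there is no last period, units return at random, and quotes may be mixed. Narayan, Prebet and Vetta [6] show by a finite example that price monotonicity can fail with three buyers. The cause is that a loser cares who wins, as in auctions with externalities [7, 8]. With reusable supply, we show that this effect can sustain monopoly fees indefinitely.

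Quotas enforced by price wars are a classical idea [9, 10], and collusion with history-dependent strategies need not become harder as firms are added [11, 12]. Maskin and Tirole [13] obtain high prices in Markov strategies, but their state records a rival's committed price. Our state records no prices, and quotes carry no commitment.

## 2 Model

We use the game of [1], with full disclosure and mixed quotes.

### 2.1 Lenders and supply

Lender $i\in\{1,\dots,n\}$ owns $c_i\ge1$ units. The state is $s=(s_1,\dots,s_n)$, where $s_i\in\{0,\dots,c_i\}$ counts its units *on loan*. Write $|s|=\sum_i s_i$, and let $e_i$ be the $i$th unit vector. Play starts at $s=0$. Lender $i$ is *available* if $s_i<c_i$. A state is *contested* if at least two lenders are available.

### 2.2 Lending mechanism

The fee set $P\subset[0,1]$ is finite and contains $1$. Its tick $\Delta$ is the largest distance between consecutive points of $P\cup\{0\}$.

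Borrowers arrive as a Poisson process of rate $\lambda>0$. At each arrival, the available lenders quote fees simultaneously. The lowest quote wins, with ties broken uniformly. The winner is paid its quote at once and lends one unit for an independent exponential time of rate $\mu>0$. If nobody is available, the borrower leaves.

A stationary strategy specifies a distribution on $P$ for each state in which the lender is available.

### 2.3 Payoffs and state values

Let $V_i(s)$ be lender $i$'s expected fee income from $s$, discounted at rate $\delta>0$. Its normalised payoff is $\Pi_i=\delta V_i(0)/\lambda$, so $\sum_i\Pi_i\le1$. Put $\rho=\lambda/\mu$ and $\nu=1+\delta/\mu$, and define
$$Rf(s)=\mu\sum_k s_k\,[f(s-e_k)-f(s)],\qquad D_jf(s)=f(s)-f(s+e_j).$$
Separating the return of the additional unit gives
$$D_j\bigl[(\delta-R)f\bigr]=(\delta+\mu-R)D_jf. \tag{1}$$

In the *auction at $s$*, lender $i$ receives $p\mathbf 1_{\{w=i\}}+V_i(s+e_w)$ when $w$ wins at fee $p$. Let $u_i(s)$ be its expected auction payoff, with $u_i=V_i$ if nobody is available. Then
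$$(\delta+\lambda-R)V_i=\lambda u_i. \tag{2}$$

### 2.4 Equilibrium

A stationary profile is an *equilibrium* if its quotes form a Nash equilibrium of the auction at every state. By the one-shot deviation principle, no lender can then gain from any deviation, even a history-dependent one.

Every state is reachable from $0$ under every profile. The definition is therefore equivalent to the absence of profitable stationary deviations from $0$. For $n=2$, it includes all equilibria of regime $AA$ in [1].

For available lenders $i\ne j$, define
$$b_{ij}(s)=V_i(s+e_j)-V_i(s+e_i),\qquad b(s)=\max\Bigl\{0,\max_{i\ne j}b_{ij}(s)\Bigr\}.$$
At the fee $b_{ij}(s)$, lender $i$ is indifferent between winning and losing to $j$.

## 3 Results

We begin with a bound for a single auction. We then treat two lenders, construct equilibria for more lenders, and compare the two cases.

**Lemma 1 (Undercutting).** *In any Nash equilibrium of the auction at a contested state $s$, the fee paid is at most $b(s)+2\Delta$ almost surely.*

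*Proof.* Take the highest quote in each available lender's support. Let $x$ be the smallest of these, and let it belong to lender $i$. The fee paid is at most $x$.

Suppose $x>b(s)+2\Delta$. Then $P$ has a next lower fee $x^-\ge x-\Delta$. Let another available lender $j$ replace its highest quote by $x^-$.

Fix the other quotes. Let $z\le x$ be their minimum, and let $\beta\le b(s)$ be the average of $b_{jk}(s)$ over the lenders $k$ quoting $z$. Relative to losing for certain, lender $j$ gains $a(y-\beta)$ from a quote $y$ that wins with probability $a$.

If $z<x$, the old quote gains zero and the new one gains at least zero. If $z=x$, which has positive probability, the old quote gains at most $(x-\beta)/2<x^--\beta$. The replacement is strictly profitable, a contradiction. ∎

### 3.1 Two lenders

Define $\varphi$ by $\varphi(0)=1$ and
$$\lambda[\varphi(k+1)-\varphi(k)]=(\delta+\mu)\varphi(k)+\mu k[\varphi(k)-\varphi(k-1)]. \tag{3}$$
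Here and below, terms with a zero coefficient are omitted. The function $\varphi$ is strictly increasing. With $\psi(k)=\lambda\varphi(k)-\mu k\varphi(k-1)$, equation (3) gives
$$\psi(0)=\lambda,\qquad \psi(k+1)=\psi(k)+\delta\varphi(k). \tag{4}$$

**Theorem 1 (Two lenders compete).** *Let $n=2$ and $\Phi(s)=\varphi(s_1)/\varphi(c_1)+\varphi(s_2)/\varphi(c_2)$. In every equilibrium, the fee paid in state $s$ is at most*
$$\Phi(s)+2\Delta\Bigl(1+\frac{\lambda}{\mu+\delta}\Bigr).$$
*If $Z$ is Poisson with mean $\rho$, then*
$$\Pi_1+\Pi_2\le\sum_{j=1}^2(c_j+1)\,\mathbb P[Z\ge c_j]+2\Delta\Bigl(1+\frac{\lambda}{\mu+\delta}\Bigr).$$

The sum is exponentially small in $\rho$ once both supplies exceed $\rho$ by a fixed proportion.

*Proof.* Fix a contested state $s$, and let $\{i,j\}=\{1,2\}$.

**1. Reservation fees are at most one.** Compare equilibrium play from $s+e_j$ with a second run from $s+e_i$. In the second run, lender $i$ quotes $1$ until the two states meet and follows its equilibrium strategy afterwards.

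Give the runs the same arrivals. Let common loans return together, and pair each extra loan of $j$ in the first run with an extra loan of $i$ in the second. The runs always have equal total loans. The number $d(t)$ of extra pairs starts at $1$ and changes by at most one at each event. The runs meet when it reaches $0$.

Let $N(t)$ be $i$'s bookings in the first run minus those in the second, counted up to time $t$ or the meeting time, whichever is earlier. Returns can only reduce $d$, so $N(t)\le1-d(t)\le1$. Before the meeting, $i$'s bookings pay at most $1$ in the first run and exactly $1$ in the second. The second run is worth at most $V_i(s+e_i)$ to lender $i$. Hence
$$b_{ij}(s)\le\mathbb E\int_0^\infty e^{-\delta t}\,dN(t)=\delta\,\mathbb E\int_0^\infty e^{-\delta t}N(t)\,dt\le1.$$

**2. Exchanging two bookings.** Equations (1) and (2) give
$$(\delta+\lambda+\mu-R)b_{ij}(s)=\lambda[u_i(s+e_j)-u_i(s+e_i)]. \tag{5}$$
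At $s+e_i$, lender $i$ either is unavailable or can quote $1$. By Step 1,
$$u_i(s+e_i)\ge V_i(s+e_i+e_j).$$

At $s+e_j$, its auction payoff exceeds $V_i(s+e_i+e_j)$ by the fee if it wins, and by $b_{ij}(s+e_j)$ if it loses. By Lemma 1, the bracket in (5) is at most $b(s+e_j)+2\Delta$ when $s+e_j$ is contested. Otherwise $s_j+1=c_j$, and the bracket is at most $1\le\Phi(s+e_j)$.

**3. The fee bound.** Let $X$ be the maximum of $b-\Phi$ over contested states. Suppose $X>0$, and choose $s,i,j$ with $b_{ij}(s)-\Phi(s)=X$. By (3),
$$(\delta+\lambda+\mu-R)\Phi(s)=\lambda\Phi(s+e_1+e_2)\ge\lambda\Phi(s+e_j).$$
Since $b_{ij}-\Phi$ is maximal at $s$, the left side of (5) is at least $(\delta+\lambda+\mu)X+\lambda\Phi(s+e_j)$. By Step 2, the right side is at most $\lambda[\Phi(s+e_j)+X+2\Delta]$. Thus $X\le2\Delta\lambda/(\mu+\delta)$.

Lemma 1 now gives the fee bound in contested states. In all other states, $\Phi\ge1$.

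**4. Total lender payoff.** Comparison with an infinite-server queue shows that $s_j(t)$ is stochastically at most $\min\{Z,c_j\}$. Since $\psi>0$, the product $\mathbb P[Z=k]\varphi(k)$ increases with $k$. Therefore
$$\mathbb E\,\frac{\varphi(s_j(t))}{\varphi(c_j)}\le c_j\,\mathbb P[Z=c_j]+\mathbb P[Z\ge c_j].$$
Integrating the fee bound against $\delta e^{-\delta t}$ completes the proof. ∎

### 3.2 Quota plans

Step 2 used the fact that a lender who takes a borrower from its rival can hand the next borrower to that same rival. With three lenders, it cannot choose who receives the next borrower. We exploit this first with unlimited supply, and then pass to the finite game.

Let $n\ge3$ and $m=n-1$. Call lender $n$ the *leader* and the others *followers*. Let $q=(s_1,\dots,s_m)\in\mathbb Z_{\ge0}^m$ record the followers' loans, with the convention $q+e_n=q$. All lenders are always available. We also allow a *capped* variant, in which follower $m$ owns only $M$ units and is unavailable when $q_m=M$.

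A *plan* consists of a finite *core* $\mathcal C$ containing $0$ and, for each $q$, an available winner $w(q)$ and a fee $p(q)\in[0,1)$. Outside the core there is a price war: $w(q)=n$ and $p(q)=0$. The plan's discounted values $W_i$ satisfy
$$(\delta-R)W_i(q)=\lambda\bigl[p(q)\mathbf 1_{\{w(q)=i\}}+W_i(q+e_{w(q)})-W_i(q)\bigr]. \tag{6}$$

Consider the set formed by $q$ and its successors $q+e_j$, for available $j$. Call $q$ a *boundary state* if this set meets both $\mathcal C$ and its complement. A plan is *strict* if the following finitely many inequalities hold, where $w=w(q)$.

- **(P1)** At each $q\in\mathcal C$, every available $l\ne w$ has $W_l(q+e_w)-W_l(q+e_l)>p(q)$.
- **(P2)** At each $q\in\mathcal C$, some available $r\ne w$ has $W_w(q+e_r)-W_w(q+e_w)<p(q)$.
- **(P3)** At each boundary state, $D_iW_i>0$ for every available follower $i$, and $\sum_{r\le m}\omega_rD_rW_n>0$. The weights $\omega_r\ge0$ do not depend on the state, and $\omega_m=0$ in the capped variant.

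Condition (P1) deters undercutting. Condition (P2) provides a runner-up to whom the winner does not wish to lose. Condition (P3) makes the price war credible.

**Lemma 2 (From plans to equilibria).** *Fix a strict plan and $\varepsilon>0$. For abundant supply and fine fees, there is an equilibrium with $|V_i(0)-W_i(0)|\le\varepsilon$ for all $i$. In the capped variant, this holds with $c_m=M$ and the other supplies abundant. For any $K$ fixed in advance, the equilibrium can be taken pure at all states with $|s|<K$.*

The proof is in Appendix A.

### 3.3 Three or more lenders

**Theorem 2 (Three lenders can collude).** *Fix $n\ge3$ and $\mu,\delta,\varepsilon>0$. There are an integer $M$ and a rate $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, and for abundant supply and fine fees, some equilibrium has $\Pi_n\ge1-\varepsilon$. The same holds if lender $n-1$ owns exactly $M$ units and only the other supplies are abundant.*

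Each follower will have a quota of $M$ loans. Exceeding it starts a price war, which alone falls just short of cancelling the gain. During the war, however, a third lender's units keep returning. They leave a record of the delay, and this record lowers the fee on the deviator's next loan. The third lender is kept in line by a slightly higher fee on its own loans.

*Proof.* We construct a strict plan, treating the capped and uncapped variants together.

**1. The plan.** Call follower $m$ the *sentinel* and the other followers *ordinary*. Choose $0<\eta<\min\{\varepsilon,1/(8n)\}$ and fees
$$1-\eta<a_1<\dots<a_{m-1}<p^*<a_m<1.$$
Put $a_i'=a_i-5\eta$ for ordinary $i$, and $a_m'=a_m-7\eta$. Then $0<a_m'<a_1'$.

Let $M\ge2$, and write $y_i=M-q_i$ for follower $i$'s shortfall. The core contains two kinds of states:

- those with $y_m\in\{0,1\}$ and all ordinary $y_i\ge0$;
- those with $y_m\ge2$ and all ordinary $y_i\ge1$.

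In the table, $i$ is the lowest-indexed ordinary follower with $y_i>0$.

| Core state | Winner | Fee |
|---|---|---|
| $y=0$ | leader | $p^*$ |
| $y_m=0$, some ordinary shortfall | $i$ | $a_i$ |
| $y_m=1$, some ordinary shortfall | $i$ | $a_i'$ |
| $y_m=1$, no ordinary shortfall | sentinel | $a_m$ |
| $y_m\ge2$ | sentinel | $a_m'$ |

The core is preserved by prescribed bookings, by returns to ordinary followers, and by sentinel bookings when $y_m\ge1$. The boundary states outside the core are exactly those with $y_m=2$, all ordinary $y_i\ge0$, and some ordinary $y_i=0$. Call these states *stalled*.

**2. Values when arrivals are frequent.** Fix $M$ and let $\lambda\to\infty$. We claim that $W_i\to v_i$ for followers and $W_n/\lambda\to v_n$, where
$$\begin{aligned}
v_i(q)&=p(q)\mathbf 1_{\{w(q)=i\}}+v_i(q+e_{w(q)})&&\text{if }w(q)\ne n,\\
(\delta-R)v_i(q)&=p(q)\mathbf 1_{\{i=n\}}&&\text{if }w(q)=n.
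\end{aligned}$$
On any finite box containing the core, these equations are the limit of the rescaled system (6). It suffices to show that the limiting system is nonsingular. By following the prescribed bookings, one sees that a homogeneous solution attains its largest absolute value at a state with $w=n$. The second equation forces that value to be zero.

For followers, define
$$\ell_i=\frac{\mu Ma_i}{\delta}+a_iy_i,\qquad \ell_i'=\ell_i-5\eta y_i\quad(i<m),\qquad \ell_m'=\ell_m-7\eta(y_m-1).$$
From any core state, the prescribed bookings lead to $y=0$. Adding their fees and solving the equation at $y=0$ gives, on the core,
$$v_n=p^*/\delta,\qquad v_i=\ell_i\ \text{ if }y_m=0,\qquad v_i=\ell_i'\ \text{ if }y_m\ge1.$$

Outside the core, $v_i(q)=\mathbb E[e^{-\delta\tau}v_i(q(\tau))]$, where $\tau$ is the time at which returns first bring the state into the core. In particular, $v_n<p^*/\delta$ there. We also record that
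$$\begin{aligned}
(\delta-R)\ell_i&=(\mu+\delta)a_iy_i,\\
(\delta-R)\ell_i'&=(\mu+\delta)a_i'y_i+5\eta\mu M\qquad(i<m),\\
(\delta-R)\ell_m'&=(\mu+\delta)a_m'y_m+7\eta(\mu M+\delta).
\end{aligned}\tag{7}$$

We now show that the limits of all required inequalities are strict for a sufficiently large fixed $M$.

**3. Followers do not undercut.** Let $q\in\mathcal C$, and let $l\ne w(q)$ be a follower. Since $v_l(q+e_{w(q)})=v_l(q)$, we need $D_lv_l(q)>p(q)$. There are three cases for ordinary $l$.

*(a) $q+e_l\in\mathcal C$.* Then $D_lv_l$ equals $a_l$ if $y_m=0$, and $a_l'$ otherwise. The winner is an ordinary follower of lower index, or the sentinel at fee $a_m'$. Its fee is smaller in either case.

*(b) $y_m\ge2$ and $y_l=1$.* From $q+e_l$, the war ends at $l$'s first return, which has rate $\mu M$. Its value is then $v_l(q)$ again. Hence
$$D_lv_l=\frac{\mu Ma_l+\delta a_l'}{\mu M+\delta}>a_l'>p(q).$$

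*(c) $y_m\le1$ and $y_l=0$.* Start from $q+e_l$, and let $T$ be the time of $l$'s first return, which has rate $\mu(M+1)$. If $y_m(T)\le1$, the war ends at $T$ with value $\mu Ma_l/\delta$. Otherwise it ends in a state with $y_m\ge2$ and $y_l\ge1$, where $v_l\le\ell_l-5\eta$.

By (7), $e^{-\delta t}\ell_l(q(t))$ is a bounded supermartingale between $T$ and $\tau$. Thus
$$D_lv_l\ge\frac{\mu Ma_l}{\mu(M+1)+\delta}+5\eta\,\mathbb E\bigl[e^{-\delta\tau}\mathbf 1_{\{y_m(T)\ge2\}}\bigr].$$
The event $y_m(T)\ge2$ needs at most two sentinel returns before $T$, so its probability is at least $\bigl(\frac{M-1}{2M+1}\bigr)^2$. Also $\mathbb E\tau\le m/(\mu M)$. Uniformly over these states, as $M\to\infty$,
$$D_lv_l\ge a_l+\tfrac54\eta-o(1)>1.$$

Now let $l=m$. If $y_m=1$, then $D_mv_m=a_m>p(q)$. If $y_m=0$ and the sentinel is available, its extra loan starts a war that ends at its first return. For large $M$,
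$$D_mv_m=\frac{\mu Ma_m}{\mu(M+1)+\delta}>p^*\ge p(q).$$

**4. Prescribed bookings are not delayed.** Suppose that $w=w(q)$ is a follower. By (6), as $\lambda\to\infty$,
$$\lambda[p(q)-D_wW_w(q)]\to(\delta-R)v_w(q),\qquad W_n(q+e_w)-W_n(q)\to(\delta-R)v_n(q).$$

The first limit is positive. If $y_m=0$, then $v_w=\ell_w$ at $q$, and $v_w\le\ell_w$ after any one return. If $y_m\ge1$, then $v_w=\ell_w'$ at $q$, and optional stopping with (7) gives $v_w\le\ell_w'$ throughout $\{y\ge0,\ y_m\ge1\}$. In both cases, (7) yields $(\delta-R)v_w(q)>0$. This proves (P2) with the leader as runner-up.

The second limit is at least $p^*$, because $v_n$ is maximal on the core. This exceeds every follower's fee except $a_m$. In the state where $a_m$ is paid, a sentinel return occurs at rate $\mu(M-1)$ and leads to a stalled state. There, $v_n\le\frac{p^*}{\delta}\cdot\frac{\mu M}{\mu M+\delta}$. For large $M$, the second limit is therefore at least
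$$p^*\Bigl(1+\frac{\mu(M-1)}{\mu M+\delta}\Bigr)>1>a_m.$$
This completes (P1). At $y=0$, condition (P2) holds with $r=1$, since $q+e_1\notin\mathcal C$.

**5. Followers accept the price war.** Steps 2 and 3 give $D_iv_i\ge p>0$ on the core for every available follower. For ordinary $i$, if $q\notin\mathcal C$ then $q+e_i\notin\mathcal C$. Equation (1) gives $(\delta+\mu-R)D_iv_i(q)=0$ at such states. By induction on $|q|$, $D_iv_i>0$ everywhere.

It remains to check the sentinel at a stalled state. The war ends once every ordinary follower with $y_i=0$ has had a return. Thus $\tau$ is independent of sentinel returns, $\mathbb E\tau\le(m-1)/(\mu M)$, and $\mathbb E\tau^2=O(M^{-2})$. Since $\mathbb E\,y_m(t)\le2+\mu Mt$ under returns alone, Dynkin's formula and (7) give
$$v_m(q)\ge\ell_m'(q)-7\eta(m-1)-O(1/M).$$
As $v_m(q+e_m)=\ell_m'(q)-a_m'$, we obtain, for large $M$,
$$D_mv_m(q)\ge1-8\eta-7\eta(m-1)-O(1/M)>0.$$

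**6. The leader accepts the price war.** On the core, $D_rv_n\ge0$, with strict inequality exactly when $q+e_r\notin\mathcal C$. At a core boundary state, some $r$ has this property. In the capped variant, that $r$ is ordinary.

For ordinary $r$, equation (1) shows, as in Step 5, that $D_rv_n\ge0$ everywhere. At a stalled state, choose an ordinary $r$ with $y_r=0$. One return to each ordinary follower with zero shortfall leads to a core state at which $D_rv_n>0$. Applying (1) along this path gives $D_rv_n>0$ at the stalled state.

Give the ordinary followers weight $1$. Give the sentinel weight $0$ if it is capped, and a sufficiently small positive weight otherwise. Then the limit of (P3) is strict at every boundary state.

**7. Total lender payoff.** Fix $M$ large enough for Steps 3–5. There are finitely many inequalities, so the plan is strict for all large $\lambda$. Since $0\in\mathcal C$, we have $\delta W_n(0)/\lambda\to p^*>1-\varepsilon$. Lemma 2 completes the proof. ∎

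### 3.4 Market shares

In Theorem 2, one lender receives almost everything. The next result shows that high fees are also compatible with an evenly divided market.

**Theorem 3 (Dividing the monopoly payoff).** *Let $\theta_1,\dots,\theta_n\ge0$ sum to $1$, with $\theta_i+\theta_j<1/2$ whenever $i\ne j$. Let $\varepsilon>0$, and fix $\mu,\delta>0$ with $\delta/\mu$ sufficiently small. Then for all sufficiently large $\lambda$, and for abundant supply and fine fees, some equilibrium has $|\Pi_i-\theta_i|<\varepsilon$ for every $i$.*

*Proof.* After a small perturbation and relabelling, all $\theta_i$ are positive and $\theta_n$ is the unique largest. Take $\delta/\mu$ small enough that $\nu\theta_i<\theta_n$ for every follower. Limits below are taken as $\rho\to\infty$ with $\mu,\delta$ fixed.

**1. The plan.** Set $M_i=\lfloor\theta_i\rho\rfloor$ for $i\le m$, and $M=\sum_{i\le m}M_i$. The core is the box $\{q: q_i\le M_i\text{ for all }i\le m\}$. In the core, the lowest-indexed follower below its quota wins. The leader wins when all quotas are filled.

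Write $k=|q|$ and $H(k)=\varphi(k)/\varphi(M)$. The fee in the core is $\alpha_{w(q)}H(k)$. The constants $\alpha_1<\dots<\alpha_n<1$ will be chosen close to $1$ after $\lambda$ is fixed. They do not affect allocations, so $W_i=\alpha_i\bar W_i$, where $\bar W_i$ is the value when all these constants equal $1$.

**2. State values.** Put $x_0=0$ and $x_k=1-\varphi(k-1)/\varphi(k)$. For all $q$, define
$$F_n(q)=\frac{\psi(k)}{\delta\varphi(M)},\qquad F_i(q)=M_ix_MF_n(q)-q_iH(k-1)\quad(i\le m).$$
Equation (3) gives $(\delta-R)[q_iH(k-1)]=\lambda q_ix_kH(k)$. Together with (4), this yields, for all followers $i,j$,
$$\begin{aligned}
F_n(q+e_j)-F_n(q)&=H(k)=\lambda^{-1}(\delta-R)F_n(q),\\
H(k)\mathbf 1_{\{j=i\}}+F_i(q+e_j)-F_i(q)&=H(k)(M_ix_M-q_ix_k)=\lambda^{-1}(\delta-R)F_i(q).
\end{aligned}\tag{8}$$
When all quotas are filled, the first line equals $1$ and the second equals $0$. Thus the $F_i$ solve (6) on the core with all $\alpha_i=1$. The plan never leaves the core, so $\bar W_i=F_i$ there for every lender.

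**3. Estimates for $x_k$.** Equation (3) reads
$$x_{k+1}=\frac{\nu+kx_k}{\rho+\nu+kx_k}.$$
By induction, $x_k$ is strictly increasing. Hence $x_k\le(\nu+kx_k)/\rho$, which gives $x_k\le\nu/(\rho-k)=O(1/\rho)$ for $k\le M+1$.

Let $d_k=x_{k+1}-x_k$. For $1\le k\le M+1$, subtraction gives
$$d_k=\frac{\zeta_k}{\rho}\bigl[x_k+(k-1)d_{k-1}\bigr],\qquad 1-O(1/\rho)\le\zeta_k\le1.$$
Since $M/\rho\to1-\theta_n<1$, we have $d_k=O(\rho^{-2})$ uniformly in this range. Substituting in the recursion for $x_k$, and then iterating the recursion for $d_k$, gives
$$x_k=\frac{\nu}{\rho-k}+O(\rho^{-2}),\qquad \rho^2d_{M-j}\to\frac{\nu}{\theta_n^2}\quad\text{for each fixed }j\ge0. \tag{9}$$

**4. Exceeding a quota is costly.** Fix a follower $i$. Consider states with $q_i=M_i+1$ and all other followers within quota. A return to $i$ brings such a state into the core. By (8), $J=F_i-\bar W_i$ depends only on $k$ in these states and satisfies
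$$(\delta+\mu k)J(k)=\lambda H(k)g(k)+\mu(k-M_i-1)J(k-1), \tag{10}$$
where $g(k)=M_ix_M-(M_i+1)x_k$.

We claim that $J(k)>0$ for $M_i+1\le k\le M+1$. If $J(k)\le0$, then $g(k')\le0$ for some $k'\le k$. Since $g$ decreases, (10) then gives $J(M+1)\le0$. It therefore suffices to check $k=M+1$.

From that state, let $T$ be the time of $i$'s first return. Let $N$ count returns to other followers before $T$. Then
$$J(M+1)=\frac{\rho}{M_i+1}\,\mathbb E\bigl[e^{-\delta T}H(M+1-N)\,g(M+1-N)\bigr].$$
The variable $N$ has uniformly geometric tails. It converges in law to a geometric variable with mean $(1-\theta_n-\theta_i)/\theta_i$. The factors $e^{-\delta T}$ and $H(M+1-N)$ are bounded and tend to $1$ in probability.

By Step 3, $\rho\,|g(M+1-N)|=O(N+1)$ and, for fixed $N$,
$$\rho\,g(M+1-N)\to\frac{\nu}{\theta_n^2}\bigl[\theta_i(N-1)-\theta_n\bigr].$$
Uniform integrability now gives
$$(M_i+1)J(M+1)\to\frac{\nu}{\theta_n^2}\,(1-2\theta_i-2\theta_n)>0,$$
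which proves the claim for large $\rho$.

**5. Incentives in the core.** Let $q\in\mathcal C$, $w=w(q)$ and $l\ne w$. By (8), $\bar W_l(q+e_w)-\bar W_l(q+e_l)$ equals $H(k)$ if $l$ is the leader or a follower below quota. In these cases $\alpha_l>\alpha_w$, so (P1) holds.

If $l$ is a follower at quota, the difference exceeds $H(k)$ by Step 4. Then (P1) holds once the constants $\alpha_i$ are close enough to $1$.

If $w$ is a follower, (8) gives
$$H(k)-D_w\bar W_w(q)=H(k)(M_wx_M-q_wx_k)>0.$$
This is (P2) with the leader as runner-up.

**6. The price war.** All boundary states lie in the core and have some follower at quota. By (8) and Step 4, at these states
$$D_i\bar W_i\ge H(k)(1-M_ix_M+q_ix_k)>0,$$
because $M_ix_M\to\nu\theta_i/\theta_n<1$.

Now let follower $r$ be one unit above quota, with the others within quota. The difference $J_r=F_n-\bar W_n$ satisfies (10) with $i=r$ and $g\equiv1$. Put $B=\delta+\mu+\mu(M+1)x_{M+1}=O(1)$. Since $H(k-1)=(1-x_k)H(k)$, induction on $k$ gives
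$$J_r(k)\ge\frac{\lambda H(k)}{\mu M_r+B}.$$
On the core, $D_j\bar W_n=-H(k)+J_j(k+1)\mathbf 1_{\{q_j=M_j\}}$. Hence, at a boundary state with $q_r=M_r$,
$$\sum_{j\le m}M_jD_j\bar W_n\ge H(k)\Bigl(\frac{\lambda M_r}{\mu M_r+B}-M\Bigr)=H(k)\,\rho\,(\theta_n+o(1))>0.$$
This proves (P3). It also proves (P2) when all quotas are filled.

**7. Lender payoffs.** By (9),
$$\frac{\delta\bar W_n(0)}{\lambda}=\prod_{k=1}^M(1-x_k)\to\theta_n^{\nu},\qquad \frac{\delta\bar W_i(0)}{\lambda}\to\nu\theta_i\theta_n^{\nu-1}\quad(i\le m).$$
These limits tend to $\theta_n$ and $\theta_i$ as $\delta/\mu\to0$. Lemma 2 completes the proof. ∎

### 3.5 Ownership fragmentation

Proposition 3 of [1] obtains a gain from splitting a lender under partial disclosure, with two fees about ten per cent apart. Under full disclosure, the gain can be almost the entire value of the market.

**Corollary 1 (A small divestiture).** *Fix $\mu,\delta,\varepsilon>0$. There is an integer $M$ with the following property. For each sufficiently large $\lambda$, all sufficiently large $c$ and all sufficiently fine fee sets:*

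1. *with supplies $(c,c)$, every equilibrium has total payoff at most $\varepsilon$;*
2. *with supplies $(c,M,c-M)$, some equilibrium gives the last lender a payoff of at least $1-\varepsilon$.*

*Expected discounted lending is the same in both games.*

*Proof.* Apply Theorem 1 and the second assertion of Theorem 2 with $n=3$. In both games, $|s|$ rises at rate $\lambda$ below $2c$ and falls at rate $\mu|s|$. Lending therefore has the same law, as in [1, Lemma 1]. ∎

## 4 Conclusion and Future Work

A loan stays visible until it is returned, so a public record of outstanding loans also carries information about past play. With abundant supply and fine fees, two lenders cannot use this record to sustain high fees in stationary strategies. When borrowers arrive frequently, three or more can use it to collect almost the monopoly payoff. Under full disclosure, spare capacity, many competitors and memoryless pricing rules do not together guarantee competitive fees.

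Three questions remain. First, our constructions do not cover supplies that are a fixed multiple of demand as $\lambda$ grows. Second, their strategies distinguish the leader's loans from the followers' loans. We do not know whether reporting only aggregate rival supply restores competition for $n\ge3$. Third, it is open whether high fees survive the exclusion of weakly dominated quotes.

## A Quota Plans: Equilibrium Verification

We prove Lemma 2. The plan is followed while fewer than $K$ units are on loan, and play elsewhere comes from a fixed point. The task is to show that this unspecified play does not disturb the plan's incentives.

**1. Incentives in every state of the plan.** Define
$$h(k)=\prod_{l=1}^k\frac{l}{l+\nu},$$
and abbreviate $h(|q|)$ by $h$. This function decreases polynomially, and $(\delta+\mu-R)h=0$ for $q\ne0$.

Call $q$ *remote* if neither it nor any of its successors lies in the core. Only finitely many states are not remote. At a remote state, (1) and (6) give $(\delta+\mu-R)D_jW_i=0$ for every lender $i$ and available follower $j$. Induction on $|q|$ yields a constant $A$ such that, everywhere,
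$$|D_jW_i|\le Ah,\qquad p\le Ah. \tag{11}$$

A return from a remote state leads to a remote state or a boundary state. The same induction therefore bounds each expression in (P3) below by a positive multiple of $h$ throughout the complement of the core.

Combine this with (P1) and (P2). There is a constant $\kappa>0$ and, for every $q$, an available runner-up $r\ne w=w(q)$ such that
$$\begin{aligned}
W_l(q+e_w)-W_l(q+e_l)&\ge p(q)+\kappa h\qquad\text{for available }l\ne w,\\
W_w(q+e_r)-W_w(q+e_w)&\le p(q)-\kappa h.
\end{aligned}\tag{12}$$

**2. The strategy profile.** Take $K$ large and put $\gamma=h(K)$. Choose $c_0\ge K$ so that $h(k)2^{k-K}\ge1$ for all $k\ge c_0$. Choose
$$0<\Delta_0\le\min\Bigl\{\gamma,\ \frac{\kappa\gamma}{2},\ \frac{\delta\gamma}{2\lambda K},\ \frac{1-\max_q p(q)}{3}\Bigr\}.$$
Let the uncapped supplies be at least $c_0$, and let $\Delta\le\Delta_0$.

When $|s|<K$, prescribe the following quotes. The winner $w(q)$ quotes the least permitted fee $\hat p\ge p(q)$. The runner-up quotes the next permitted fee, which is below $1$. All other available lenders quote $1$.

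Fink's theorem [14] states that a discounted stochastic game with finitely many players, states and actions has a stationary mixed profile that is an equilibrium from every state. After uniformisation, apply it to the game in which quotes are fixed as above for $|s|<K$ and unrestricted elsewhere.

Let $V_i$ be the resulting values and $L$ the generator of the state process. The quotes form a Nash equilibrium of the auction whenever $|s|\ge K$. We must prove the same for $|s|<K$.

**3. A comparison function.** Put $G_0(s)=h(|q|)2^{|s|-K}$ and $G=G_0+\gamma$. A booking at most doubles $G_0$, and
$$\mu\sum_js_jG_0(s-e_j)\le\tfrac12(\mu|s|+\mu+\delta)\,G_0(s).$$
Consequently,
$$(\delta-L)G_0\ge\bigl(\tfrac12\mu|s|-\lambda-\mu\bigr)G_0.$$
The right side is negative only when $|s|<2\rho+2$. There its absolute value is $O(2^{-K})=o(\gamma)$. For large $K$ and $|s|\ge K$, we also have $G_0\ge h(|s|)2^{|s|-K}\ge\gamma$. Thus, for large $K$,
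$$(\delta-L)G\ge\frac{\delta\gamma}{2}\ \text{ everywhere},\qquad(\delta-L)G\ge\frac{\mu K}{8}\,G\ \text{ if }|s|\ge K. \tag{13}$$
These bounds do not depend on the supplies, the fee set or the profile.

**4. The values are close to the plan.** Regard $W_i$ as a function of $s$. Let $E_i=V_i-W_i$ and $X=\max_{i,s}|E_i(s)|/G(s)$. Subtracting (6) from the equation for $V_i$ gives $(\delta-L)E_i=\lambda z_i$, where
$$z_i(s)=\mathbb E\bigl[\tilde p\,\mathbf 1_{\{\tilde w=i\}}+W_i(q+e_{\tilde w})\bigr]-p(q)\mathbf 1_{\{w(q)=i\}}-W_i(q+e_{w(q)}).$$
Here $\tilde w$ and $\tilde p$ are the actual winner and fee. If nobody is available, the expectation is replaced by $W_i(q)$.

If $|s|<K$, then $|z_i|\le\Delta$. If $|s|\ge K$, then $h\le G$, and (11) gives $|z_i|\le3AG+\mathbb E\tilde p$. We bound the fee in two cases.

- If $s$ is contested, then $b(s)\le2AG+4XG$. Lemma 1 gives $\tilde p\le(2A+4X+2)G$.
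- Otherwise some uncapped lender is unavailable, since at least two lenders are uncapped. Then $|s|\ge c_0$, so any fee paid is at most $1\le G$.

By (13) and the choice of $\Delta_0$, we have $\lambda|z_i|\le\xi\,(\delta-L)G$ everywhere, where
$$\xi=\max\Bigl\{\frac1K,\ \frac{8\lambda(5A+2+4X)}{\mu K}\Bigr\}.$$
The matrix $(\delta-L)^{-1}$ is nonnegative, so $X\le\xi$. For $K\ge64\rho$, this implies
$$X\le\frac{\max\{1,\ 16\rho(5A+2)\}}{K}.$$
Choose $K$ large enough that this bound gives $4X<\kappa/2$ and $2X\le\varepsilon$.

**5. The prescribed quotes are best responses.** Let $|s|<K$. Then $\gamma\le h$ and $G(s+e_j)\le2h$ for every available $j$. Replacing $W$ by $V$ changes each difference in (12) by at most $4Xh<\kappa h/2$. Since $\Delta\le\kappa h/2$ and $p(q)\le\hat p\le p(q)+\Delta$,
$$b_{lw}(s)>\hat p\quad(l\ne w),\qquad b_{wr}(s)<\hat p-\Delta.$$

A loser can change the outcome only by winning at a fee of at most $\hat p$. The first inequality makes this unprofitable.

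Relative to losing to $r$, the winner gains $\hat p-b_{wr}>\Delta$. A lower quote only reduces its fee. Matching the runner-up gains at most $(\hat p+\Delta-b_{wr})/2$, which is smaller, and any higher quote gains zero.

The profile is therefore an equilibrium, and it is pure for $|s|<K$. Finally, $|V_i(0)-W_i(0)|\le XG(0)\le2X\le\varepsilon$. ∎
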